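# Binary Response Factor-Augmented Regression with Few Predictors: A Sharp Condition for Oracle Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a binary response regression on latent factors that are extracted from $N$ predictors over $T$ periods. Cheng, Cong, Liu and Yang (2025) show that estimating the factors leaves the limit distribution of the coefficients unchanged if $\sqrt T/N\to0$. We construct an estimator with the same centering and the same limit under the condition $(\gamma\sqrt T+\kappa_T^2)/N\to0$. Here $\gamma\in[0,1]$ bounds the dependence among the idiosyncratic errors of three groups of predictors, and $\kappa_T^2$ equals $\log T$ for probit and $(\log\log T)^2$ for logit. The error distribution is unknown and needs only slightly more than four moments. For both links we prove that no estimator can weaken this condition.

## 1 Introduction

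Factor-augmented regression has been a standard forecasting tool since Stock and Watson (2002). For the linear model, Bai and Ng (2006) show that principal components may be treated as observed factors when $\sqrt T/N\to0$. Ludvigson and Ng (2011) and Gonçalves and Perron (2014, 2020) allow $\sqrt T/N\to c<\infty$ by removing the leading bias. Jiang, Uematsu and Yamagata (2025) extend such corrections to weak factors.

Cheng, Cong, Liu and Yang (2025), henceforth CCLY, develop the theory for binary outcomes. Their model is

$$
y_{t+h}=1\{\beta_0+\beta_w^\top w_t+\beta_f^\top f_t\ge\epsilon_{t+h}\},\qquad x_{it}=\lambda_i^\top f_t+e_{it},\tag{1.1}
$$

where $i\le N$, $t\le T$, $w_t$ is observed, $f_t\in\mathbb R^d$ is latent, and $\epsilon_{t+h}$ has a known distribution function $\Phi$ with density $\phi$. Their main result (Theorem 2) states that maximum likelihood on principal components has, up to rotation, the limit distribution of the oracle estimator that observes $f_t$. It requires $\sqrt T/N\to0$.

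We ask how many predictors this conclusion needs. Divide the predictors into three groups, and let $\gamma$ bound the maximal correlation between the errors of each group and those of the other two. We attain the oracle limit whenever

$$
\frac{\gamma\sqrt T+\kappa_T^2}{N}\to0,\tag{1.2}
$$

with $\kappa_T$ given in Table 1.

**Table 1.** Links and rates.

| Case | Link | $\kappa_T$ | Condition (1.2) when $\gamma=0$ |
|---|---|---|---|
| (a) | $\Phi$ has $r\ge3$ bounded derivatives | $T^{1/(2r)}$ | $T/N^r\to0$ |
| (b) | $\lvert Ee^{\mathrm is\epsilon}\rvert\le Ce^{-c\lvert s\rvert}$, e.g. Student $t$ | $\log T$ | $(\log T)^2/N\to0$ |
| (c) | probit | $\sqrt{\log T}$ | $(\log T)/N\to0$ |
| (d) | logit | $\log\log T$ | $(\log\log T)^2/N\to0$ |

The bound $\gamma=1$ is always valid, and then (1.2) is the condition of CCLY. If the groups have independent errors, $N$ may be far smaller than any power of $T$ in cases (b)–(d).

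Methodologically, the closest work concerns measurement error. Evdokimov and Zeleneev (2026) correct general moment conditions to any fixed order $l$, for i.i.d. data and errors with $l+1$ moments. With errors of size $N^{-1/2}$, their condition reads $T=o(N^{l+1})$. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects in panels, using a parametric likelihood for the repeated observations. Huang and Wang (2001), Li (2002) and Schennach (2004) allow errors that do not shrink, but rely on exponential moments or nonvanishing characteristic functions. We assume neither, and we allow unknown loadings and serial dependence.

Several ingredients are classical. We use instrumental variables in factor analysis (Madansky, 1964), corrected scores (Stefanski, 1989; Nakamura, 1990), and the identity of Kotlarski (1967) inside a Fourier integral, as in Schennach (2004). The special role of the logit odds is familiar from Huang and Wang (2001) and Chamberlain (2010). Our lower bound uses the duality between information and moment conditions free of the latent variable, which also underlies Bonhomme (2012).

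The paper makes three contributions. (i) We construct factor proxies that follow a classical measurement error model up to $o_P(T^{-1/2})$. (ii) We construct band-limited scores that give the oracle limit under (1.2). (iii) We prove that (1.2) is necessary for probit and logit. To our knowledge, neither threshold was previously known.

Section 2 presents the estimator and the theory, Section 3 concludes, and the appendix contains the proofs.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|Y\|_a=(E\|Y\|^a)^{1/a}$. Sample means are $\mathbb E_T[Y]=T^{-1}\sum_tY_t$, and $|Y|_T=(\mathbb E_T\|Y\|^2)^{1/2}$. Time subscripts are often dropped. The symbol $*$ denotes convolution, $C$ and $c$ are positive constants that may change, and "w.p.a.1" means with probability approaching one.

## 2 Estimation and asymptotic theory

### 2.1 Model and estimation

We observe $(y_{t+h},w_t,x_t)$ for $t=1,\dots,T$, where $x_t=\Lambda f_t+e_t$. As in CCLY, $d$ is known. Put $z_t=(1,w_t^\top,f_t^\top)^\top$, $\beta=(\beta_0,\beta_w^\top,\beta_f^\top)^\top$, $u_t=\beta^\top z_t$, $\Phi_1=\Phi$ and $\Phi_0=1-\Phi$. The oracle score is

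$$
\xi_t=z_t\psi(y_{t+h},u_t),\qquad \psi(j,u)=\omega(u)\{j-\Phi(u)\},\qquad \omega=\frac{\phi}{\Phi_0\Phi_1}.
$$

Let $X$ be the $T\times N$ data matrix. Let the diagonal matrix $V$ hold the $d$ largest eigenvalues of $XX^\top/(NT)$, and let $\tilde f_t$ be the associated principal components, with $\mathbb E_T[\tilde f\tilde f^\top]=I$. Set $\tilde\Lambda=\mathbb E_T[x\tilde f^\top]$. The rotation used by CCLY is

$$
H=(\Lambda^\top\Lambda/N)\,\mathbb E_T[f\tilde f^\top]\,V^{-1},\qquad \tilde H=\operatorname{diag}(I,H^{-1}).
$$

Partition the predictors into groups $g=1,2,3$, with indices read modulo 3, and write $x_{gt}=\Lambda_gf_t+e_{gt}$. Define

$$
\Delta=\frac{\gamma\sqrt T+\kappa_T^2}{N}+\frac1T,\qquad m=\log(1/\Delta),\qquad K=2m\kappa_T .
$$

Any sequence $m$ that diverges more slowly also works.

**Step 1: three proxies for the factors.** Let $\hat U_g$ contain the $d$ leading left singular vectors of $\mathbb E_T[x_gx_{g+1}^\top]$, and let $\dot f_{gt}=\hat U_g^\top x_{gt}/\sqrt N$. Put these in a common basis by setting $\bar f_{1t}=\dot f_{1t}$ and

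$$
\bar f_{2t}=\mathbb E_T[\dot f_1\dot f_3^\top]\,\mathbb E_T[\dot f_2\dot f_3^\top]^{-1}\dot f_{2t},\qquad
\bar f_{3t}=\mathbb E_T[\dot f_1\dot f_2^\top]\,\mathbb E_T[\dot f_3\dot f_2^\top]^{-1}\dot f_{3t}.
$$

To pass to the basis of CCLY, let $\hat S=\mathbb E_T[\bar f_1\bar f_2^\top]$, stack the blocks $\hat\Lambda_g=\mathbb E_T[x_g\bar f_{g+1}^\top]\hat S^{-1}$ into $\hat\Lambda$, and set

$$
\hat H=(\hat\Lambda^\top\hat\Lambda/N)\,\hat S\,(\hat\Lambda^\top\tilde\Lambda/N)V^{-2},\qquad
\hat f_{gt}=\hat H^\top\bar f_{gt},\qquad \hat z_{gt}=(1,w_t^\top,\hat f_{gt}^\top)^\top .
$$

**Step 2: a band-limited score.** Fix an even $C^\infty$ function $\chi$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Let

$$
k(u)=\frac1{2\pi}\int e^{\mathrm isu}\chi(s)\,ds,\qquad \ell(u)=\frac1{2\pi}\int e^{\mathrm isu}e^{1-\cosh s}\,ds,
$$

and put $k_a(u)=ak(au)$ and $\ell_{m,j}(u)=e^{(1/2-j)u}m\ell(mu)$. For $j=0,1$ define

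$$
\psi^\circ(j,\cdot)=\begin{cases}
\big[\{\omega\chi(\cdot/m)\}*k_m\big]\,\big[j-\Phi*k_{m\kappa_T}\big]&\text{in cases (a)–(c)},\\[2pt]
\{(j-\Phi)\chi(\cdot/m)\}*\ell_{m,j}&\text{in case (d)},
\end{cases}
$$

$$
\mu_j(s)=\frac1{2\pi}\int e^{-\mathrm isu}\psi^\circ(j,u)\,du,\qquad \psi_T(j,u)=\int_{-K}^Ke^{\mathrm isu}\mu_j(s)\,ds .
$$

**Step 3: the corrected estimating equation.** For a candidate $b=(b_0,b_w^\top,b_f^\top)^\top$, let

$$
\hat D(s,b)=\mathbb E_T\big[e^{\mathrm isb_f^\top(\hat f_1-\hat f_2)}\big],\qquad
\hat A(s,b)=\mathbb E_T\big[b_f^\top(\hat f_1-\hat f_3)\,e^{\mathrm isb_f^\top(\hat f_1-\hat f_2)}\big],
$$

$$
\hat L(s,b)=\mathrm i\int_0^s\frac{\hat A(a,b)}{\hat D(a,b)}\,da,\qquad
\hat\Psi(b)=\mathbb E_T\Big[\hat z_2\int_{-K}^K\mu_y(s)\,e^{\mathrm isb^\top\hat z_1-\hat L(s,b)}\,ds\Big].
$$

Conjugate symmetry in $s$ makes $\hat\Psi$ real. Let $\check\beta$ be the zero of $\check\Psi(b)=\mathbb E_T[\hat z_1\{y-\Phi(b^\top\hat z_1)\}]$. Our estimator $\hat\beta$ is a zero of $\hat\Psi$ nearest to $\check\beta$. These objects exist w.p.a.1, and we set $\hat\beta=0$ otherwise.

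The factors cancel from differences of the proxies, which lets $\hat L$ estimate the log characteristic function of the error in the index. That error has size $N^{-1/2}$, so its characteristic function is close to one at frequencies $o(\sqrt N)$. Step 2 supplies a nearly unbiased and nearly efficient score that uses only those frequencies.

### 2.2 Asymptotic theory

The distribution of the data, $N$, $\gamma$ and $\beta$ may all depend on $T$.

**Assumption 1.** There are constants $\delta>0$, $\nu>4+\delta$ and $M<\infty$ such that:

1. The process $(w_t,f_t,e_t,\epsilon_{t+h})$ is strictly stationary and $\alpha$-mixing, with $\sum_{l\ge0}\alpha(l)^{\delta/(4+\delta)}\le M$. For each $t$, the variables $z_t$, $e_t$ and $\epsilon_{t+h}$ are mutually independent.
2. $E\|z_t\|^\nu\le M$, $\|\beta\|\le M$, and the eigenvalues of $Ez_tz_t^\top$ are at least $1/M$.
3. $Ee_{it}=0$, $E|e_{it}|^\nu\le M$ and $\|Ee_te_t^\top\|\le M$.
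4. The loadings are nonrandom, and the eigenvalues of each $\Lambda_g^\top\Lambda_g/N$ lie in $[1/M,M]$.
5. For each $g$, any square-integrable function of $e_{gt}$ has correlation at most $\gamma\in[0,1]$ with any square-integrable function of $(e_{g+1,t},e_{g+2,t})$.

Parts 1–4 resemble the conditions of CCLY, but the two sets are not nested. We impose mixing on the vector $e_t$, bound its covariance in spectral norm, fix the loadings, and ask for marginally more moments. In return, the index may be unbounded and independence is only contemporaneous. Part 5 is no restriction when $\gamma=1$.

Let $v_{gt}=(\Lambda_g^\top\Lambda_g)^{-1}\Lambda_g^\top e_{gt}$. The first result describes the proxies.

**Lemma 2.1.** *Under Assumption 1 and (1.2), $H$ and $H^{-1}$ are $O_P(1)$. For some $c>0$ and each $g$,*

$$
\big|\hat f_g-H^\top(f+v_g)\big|_T=O_P(\Delta^cT^{-1/2}).
$$

Estimating the loadings therefore has a negligible effect, even when $N$ is much smaller than $\sqrt T$.

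**Assumption 2.** The link is fixed and belongs to one of the cases in Table 1. It has three bounded continuous derivatives, $\phi>0$, and $|\omega(u)|+|\omega'(u)|\le C(1+|u|)$.

The probit, logit and Student $t$ links satisfy this assumption. Let $\Sigma_\beta=E[\omega(u_t)\phi(u_t)z_tz_t^\top]$ be the oracle information matrix.

**Theorem 1.** *Under Assumptions 1 and 2 and condition (1.2), as $T\to\infty$,*

$$
\sqrt T(\hat\beta-\tilde H\beta)=\tilde H\,\Sigma_\beta^{-1}\frac1{\sqrt T}\sum_{t=1}^T\xi_t+o_P(1).\tag{2.1}
$$

*Suppose also, as in CCLY, that $\beta$ and the law of $\{(z_t,\epsilon_{t+h})\}$ are fixed and that $\tilde H\to_PH_0$, a constant. Then, with $\Omega_\beta=\sum_{l\in\mathbb Z}E\xi_0\xi_l^\top$,*

$$
\sqrt T(\hat\beta-\tilde H\beta)\xrightarrow{D}\mathcal N\big(0,\;H_0\Sigma_\beta^{-1}\Omega_\beta\Sigma_\beta^{-1}H_0^\top\big).
$$

The centering and covariance are those of Theorem 2 of CCLY, so the correction costs no asymptotic variance. If the scores are serially uncorrelated, then $\Omega_\beta=\Sigma_\beta$, and Lemma A.3 shows that $-\{\partial_b\hat\Psi(\hat\beta)\}^{-1}$ estimates the limit covariance consistently.

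The next theorem shows that both terms in (1.2) are needed. It concerns the intercept, which the rotation does not affect.

**Theorem 2.** *Let the link be probit or logit, with $\kappa_T$ as in case (c) or (d), respectively. Let $N\to\infty$ and $\gamma\in[0,1]$ be sequences for which (1.2) fails. Then, along a subsequence, there are two sequences of models satisfying Assumption 1, with one factor, unit loadings and i.i.d. observations, such that:*

1. *the total variation distance between the laws of the two samples tends to zero;*
2. *their intercepts satisfy $\liminf\sqrt T|\beta_0-\beta_0'|>0$.*

*If $\kappa_T^2/N\not\to0$, the models can be chosen with independent groups and $\sqrt T|\beta_0-\beta_0'|\to\infty$.*

*Consequently, no estimator satisfies (2.1) for all sequences obeying Assumption 1. If $\kappa_T^2/N\not\to0$, none is even $\sqrt T$-consistent for all of them.*

This is a minimax statement over Assumption 1. The logarithmic obstruction uses errors with polynomial tails that are weakly correlated within groups. Narrower error classes may have smaller thresholds.

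### 2.3 Group selection

If the errors are independent across predictors, or across known clusters such as sectors, any grouping that keeps clusters intact has $\gamma=0$. Each group must still load on all factors.

Suppose instead that the predictors are ordered, and that the maximal correlation between any two sets of errors decays geometrically in their distance. Deleting two buffers of length $C\log T$ then gives three groups with $\gamma\le T^{-1/2}$.

When nothing is known about the dependence, take $\gamma=1$. If the loadings are bounded and $\Lambda^\top\Lambda/N$ is uniformly positive definite, a random partition satisfies Assumption 1.4 w.p.a.1, by Chebyshev's inequality.

## 3 Conclusion

Under Assumption 1, oracle inference is possible exactly when $N$ grows faster than $\gamma\sqrt T+\log T$ for probit, and faster than $\gamma\sqrt T+(\log\log T)^2$ for logit. The usual requirement $\sqrt T/N\to0$ is thus the price of leaving the dependence between groups unrestricted. Our results are asymptotic. Finite-sample performance, a data-driven choice of $m$, and sharp thresholds for other links remain to be studied.

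## A Appendix

### A.1 Lemmas and proofs

Lemma A.1 collects moment bounds, Lemma A.2 describes the score, and Lemma A.3 expands the estimating equation. Lemma A.4 is the analytic fact behind the lower bound.

Lemmas A.1–A.3 assume (1.2) and Assumption 1, and Lemmas A.2 and A.3 also use Assumption 2. Put $q=2+\delta/2$, $\theta=\Delta^{c_0}$ and $\rho=\theta T^{-1/2}$, where $c_0\in(0,1/4]$ is small enough for Lemma A.1(b). For large $T$,

$$
\gamma/N\le\rho,\qquad N^{-1/2}+T^{-1/2}\le2\theta^2,\qquad\text{and}\qquad K(N^{-1/2}+\rho)\to0,\quad m^5\theta\to0.\tag{A.1}
$$

**Lemma A.1.** *Let $g\ne l$.*

*(a) If $Y_t$ is a function of $(z_t,e_t,\epsilon_{t+h})$ of fixed dimension, then $\|\mathbb E_TY-EY\|_2\le CT^{-1/2}\|Y\|_q$.*

*(b) $\|v_g\|_2\le CN^{-1/2}$ and $\|v_g\|_{2q}\le C\theta$.*

*(c) $\|\mathbb E_Tee^\top\|/N=O_P(\theta^2)$. The quantities $\|\mathbb E_Te_ge_l^\top\|/N$, $\|\mathbb E_Tef^\top\|/\sqrt N$ and $\|\mathbb E_Te_gv_l^\top\|/\sqrt N$ are $O_P(T^{-1/2})$.*

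*(d) $\mathbb E_Tv_gf^\top$ and $\mathbb E_Tv_gv_l^\top$ are $O_P(\rho)$.*

**Lemma A.2.** *For $j=0,1$, with primes denoting derivatives in $u$:*

*(a) $\int(1+s^2)|\mu_j(s)|\,ds\le Cm^5$.*

*(b) $|\psi_T(j,u)|+|\psi_T'(j,u)|\le C(1+|u|)$, and $(\psi_T,\psi_T')\to(\psi,\psi')$ locally uniformly.*

*(c) $\sup_u|\Phi_0(u)\psi_T(0,u)+\Phi_1(u)\psi_T(1,u)|/(1+|u|)=o(T^{-1/2})$.*

**Lemma A.3.** *Suppose that Step 3 is applied to proxies $\hat f_g=f+v_g+r_g$ with $|r_g|_T=O_P(\rho)$. Then:*

*(a) $\hat\Psi(\beta)=\mathbb E_T\xi+o_P(T^{-1/2})$.*

*(b) For every $a_T\to0$, $\sup_{\|b-\beta\|\le a_T}\|\partial_b\hat\Psi(b)+\Sigma_\beta\|=o_P(1)$.*

**Lemma A.4.** *There is an absolute constant $C_0$ with the following property. Let $B\ge1$, let $b_0,b_1$ be entire functions with $|b_j(u+\mathrm iv)|\le e^{B|v|}$, and put $G=b_0\Phi_0+b_1\Phi_1$. Suppose that*

$$
\sup_{\mathbb R}|G|\le\exp(-C_0B^2)\ \text{ for probit},\qquad \sup_{\mathbb R}|G|\le\exp(-e^{C_0B})\ \text{ for logit}.
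$$

*Then $|b_1-b_0|\le2e^{-B}$ on $[-B,B]$.*

**Proof of Lemma A.1.** (a) Apply the inequality of Davydov (1968), $|\operatorname{Cov}(Y_0,Y_n)|\le C\alpha(n)^{1-2/q}\|Y\|_q^2$, to each real coordinate. Then sum over $n$, noting that $1-2/q=\delta/(4+\delta)$.

(b) We have $\|(\Lambda_g^\top\Lambda_g)^{-1}\Lambda_g^\top\|\le CN^{-1/2}$. Assumption 1.3 then gives $\|v_g\|_2\le CN^{-1/2}$ and $\|v_g\|_\nu\le C$. Since $2q<\nu$, interpolation gives $\|v_g\|_{2q}\le CN^{-c_0}\le C\theta$.

(c) Applying (a) entrywise and using the Frobenius norm, we obtain

$$
\|\mathbb E_Tee^\top-Eee^\top\|=O_P(N/\sqrt T),\qquad \|\mathbb E_Tef^\top\|=O_P(\sqrt{N/T}).
$$

Also $\|Eee^\top\|\le M$, and $\|Ee_ge_l^\top\|\le\gamma M$ by Assumption 1.5. The claims follow from (A.1) and the definition of $v_l$.

(d) The means are $0$ and $O(\gamma/N)$, respectively. Both products have $L^q$ norm at most $C\theta$, so (a) applies. ∎

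**Proof of Lemma A.2.** *Cases (a)–(c) of Table 1.* Put $J=m\kappa_T$ and $\omega_m=\{\omega\chi(\cdot/m)\}*k_m$. The kernel $k$ is a Schwartz function with integral one, and all its moments of positive order vanish. The spectra of $\omega_m$ and $\Phi*k_J$ lie in $[-m,m]$ and $[-J,J]$. Since $m+J\le K$, we have $\psi_T=\psi^\circ$.

By Young's inequality, the derivatives of $\omega_m$ of orders $0$ to $3$ have $L^2(\mathbb R)$ norm at most $Cm^{9/2}$. Those of $\Phi*k_J$ are uniformly bounded. The Cauchy–Schwarz inequality and Plancherel's identity give claim (a).

The function $\omega\chi(\cdot/m)$ equals $\omega$ on $[-m/2,m/2]$, and both it and its derivative are bounded by $C(1+|u|)$. Convolution with $k_m$ preserves this bound up to a constant. Dominated convergence in the two convolutions gives claim (b).

For claim (c), we have $\sum_j\Phi_j\psi_T(j,\cdot)=\omega_m(\Phi-\Phi*k_J)$. In case (a), Taylor's formula gives

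$$
\sup|\Phi-\Phi*k_J|\le CJ^{-r}=Cm^{-r}T^{-1/2}.
$$

In cases (b) and (c), Fourier inversion bounds this supremum by $C\int_{J/2}^\infty|Ee^{\mathrm is\epsilon}|s^{-1}ds$. This is at most $CT^{-cm}$ and $CT^{-m^2/8}$, respectively. All three bounds are $o(T^{-1/2})$.

*Case (d).* Since $\operatorname{Re}\cosh(s+\mathrm iv)=\cosh s\cos v$, the contour defining $\ell$ can be shifted to $\operatorname{Im}s=\pm1$. This gives $|\ell(u)|\le Ce^{-|u|}$, and we also have $\int\ell=1$. By dominated convergence, $\psi^\circ$ satisfies claim (b), with limit $\psi(j,\cdot)=j-\Phi$.

Next, $\Phi(u)=e^u\Phi_0(u)$ and $\ell_{m,0}(u)=e^u\ell_{m,1}(u)$. Multiplying both factors of a convolution by $e^u$ multiplies the convolution by $e^u$. Hence $\psi^\circ(0,u)=-e^u\psi^\circ(1,u)$, and $\sum_j\Phi_j\psi^\circ(j,\cdot)=0$ exactly.

Finally,

$$
\int e^{-\mathrm isu}\ell_{m,j}(u)\,du=\exp\Big\{1-\cosh\frac{s+\mathrm i(1/2-j)}{m}\Big\}.
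$$

Because $\cos(1/2)/2>1/3$, it follows that $|\mu_j(s)|\le Cm\exp(-e^{|s|/m}/3)$. This proves claim (a). Since $e^{K/m}=(\log T)^2$ and $m\le\log T$, truncation at $K$ changes $\psi^\circ$ and its derivative uniformly by at most

$$
Cm^3\exp\{-(\log T)^2/6\}=o(T^{-1/2}).
$$

Claims (b) and (c) follow. ∎

**Proof of Lemma A.3.** Let $\hat\sigma=|\hat f_1-\hat f_2|_T+|\hat f_1-\hat f_3|_T$. Then $\hat\sigma=O_P(N^{-1/2}+\rho)$, so $K\hat\sigma=o_P(1)$. For $\|b\|\le M+1$ and $|s|\le K$,

$$
|\hat D-1|+\|\partial_b\hat D\|\le CK\hat\sigma,\qquad |\hat A|+\|\partial_b\hat A\|\le C\hat\sigma(1+K\hat\sigma).
$$

Thus, w.p.a.1 and uniformly over this range,

$$
|\hat D|\ge1/2,\qquad |\hat L|+\|\partial_b\hat L\|\le C|s|\hat\sigma\le1.\tag{A.2}
$$

(a) Fix $b=\beta$. Write $Z(s)\preceq a(s)$ if, w.p.a.1, $\|Z(s)\|\le YZ_0(s)$ for all $|s|\le K$, where $Y=O_P(1)$ does not depend on $s$, $Z_0\ge0$, and $EZ_0(s)\le a(s)$. Such bounds can be added and, by Fubini's theorem, integrated in $s$.

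Let $\eta_g=\beta_f^\top v_g$ and $\varphi_g(s)=Ee^{\mathrm is\eta_g}$. On $[-K,K]$ we have $|\varphi_g-1|\le CK/\sqrt N\to0$. Define

$$
D(s)=\varphi_1(s)\varphi_2(-s),\qquad A(s)=E[\eta_1e^{\mathrm is\eta_1}]\,\varphi_2(-s),
$$

so that $\mathrm iA/D=(\log\varphi_1)'$. We compare $(\hat A,\hat D)$ with $(A,D)$ in three steps, using $|e^{\mathrm ia}-1|\le|a|$ in each.

* Deleting the remainders $r_g$ changes $\hat A$ by at most $(1+|s|)O_P(\rho)$ and $\hat D$ by at most $|s|O_P(\rho)$. This follows from the Cauchy–Schwarz inequality.
* Replacing the resulting sample means by expectations costs at most $C\rho$ and $C|s|\rho$ in $L^2$, by Lemma A.1(a, b).
* By Assumption 1.5, those expectations differ from $A$ and $D$ by

$$
\operatorname{Cov}(\eta_1e^{\mathrm is\eta_1},e^{-\mathrm is\eta_2})-\operatorname{Cov}(\eta_3,e^{\mathrm is(\eta_1-\eta_2)})=O(\gamma|s|/N),\qquad
\operatorname{Cov}(e^{\mathrm is\eta_1},e^{-\mathrm is\eta_2})=O(\gamma s^2/N).
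$$

Here covariances are taken without conjugation. Therefore $\hat A-A\preceq(1+|s|)\rho$ and $\hat D-D\preceq(|s|+s^2)\rho$. Since $(1+|s|)|A(s)|\le C$ on $[-K,K]$, we get $\hat A/\hat D-A/D\preceq(1+|s|)\rho$. Integration gives

$$
\hat L(s,\beta)-\log\varphi_1(s)\preceq(1+s^2)\rho.\tag{A.3}
$$

Now let

$$
\hat W_j(s)=\mathbb E_T[1\{y=j\}\hat z_2e^{\mathrm is\beta^\top\hat z_1}],\qquad W_j(s)=\mathbb E_T[1\{y=j\}ze^{\mathrm isu}].
$$

Deleting the $r_g$ changes $\hat W_j$ by at most $(1+|s|)O_P(\rho)$. After this deletion, $\hat W_j-\varphi_1W_j$ is the sample mean of

$$
1\{y=j\}e^{\mathrm isu}\big[z\{e^{\mathrm is\eta_1}-\varphi_1(s)\}+(0^\top,v_2^\top)^\top e^{\mathrm is\eta_1}\big].
$$

Because $e_t$ is independent of $(y_{t+h},z_t)$, Assumption 1.5 shows that this variable has mean $O(\gamma|s|/N)$. Its $L^q$ norm is at most $C(1+|s|)\theta$. Hence $\hat W_j-\varphi_1W_j\preceq(1+|s|)\rho$. Together with (A.2), (A.3) and $\|W_j\|\le\mathbb E_T\|z\|$, this yields

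$$
\hat W_je^{-\hat L}-W_j=(\hat W_j-\varphi_1W_j)e^{-\hat L}+W_j(\varphi_1e^{-\hat L}-1)\preceq(1+s^2)\rho .
$$

Integrate against $\mu_j$ and sum over $j$. By Lemma A.2(a),

$$
\hat\Psi(\beta)=\mathbb E_T[z\psi_T(y,u)]+O_P(m^5\rho),\qquad m^5\rho=o(T^{-1/2}).
$$

It remains to treat $Y=z\{\psi_T(y,u)-\psi(y,u)\}$. Its mean is $o(T^{-1/2})$ by Lemma A.2(c). By Lemma A.2(b), $\|Y\|\le C\|z\|^2$, and $Y\to0$ uniformly for bounded $z$. Since $\nu>2q$, we have $\|Y\|_q\to0$. Lemma A.1(a) then gives $\mathbb E_TY=o_P(T^{-1/2})$.

(b) Differentiate under the integral and use (A.2) and Lemma A.2(a). Uniformly over $\|b\|\le M+1$,

$$
\partial_b\hat\Psi(b)=\mathbb E_T[\hat z_2\hat z_1^\top\psi_T'(y,b^\top\hat z_1)]+O_P(m^5\hat\sigma),
$$

and the remainder is $o_P(1)$. Since $\mathbb E_T\|r_g\|^4\le T|r_g|_T^4=o_P(1)$, we have $\mathbb E_T\|\hat z_g-z\|^4=o_P(1)$.

The summands above grow at most cubically. Observations with $\|z\|+\|\hat z_1\|+\|\hat z_2\|>n$ therefore contribute at most $O_P(1)/n$, uniformly in $b$ and $n$. On the remaining observations, use Lemma A.2(b) and the uniform continuity of $\psi'$ on compact sets. Letting $T\to\infty$ and then $n\to\infty$ shows that the sample mean equals $\mathbb E_T[zz^\top\psi'(y,u)]+o_P(1)$, uniformly over $\|b-\beta\|\le a_T$. The same truncation and Lemma A.1(a) replace this mean by its expectation, which is $-\Sigma_\beta$. ∎

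**Proof of Lemma A.4.** If a function is bounded and analytic on a closed half-plane, its log modulus is at most the Poisson integral of its boundary values. Let $b$ be entire with $|b(u+\mathrm iv)|\le e^{B|v|}$, and apply this fact to $e^{\pm\mathrm iBz}b(z)$. For real $x,a,a'$ with $Y=|a-a'|>0$, we obtain

$$
\log|b(x+\mathrm ia')|\le BY+\frac1\pi\int\frac{Y\log|b(u+\mathrm ia)|}{Y^2+(u-x)^2}\,du.\tag{A.4}
$$

This use of the logarithmic integral is classical; see Koosis (1988).

*Logit.* Put $R=e^{C_0B}$. From $b_1=G/\Phi-e^{-u}b_0$ we get $|b_1(u)|\le3e^{-u}$ on $[0,R]$. If $|x|\le B+1$ and $u\ge B+2$, then $1+(u-x)^2\le4u^2$. For such $x$ and large $C_0$, (A.4) gives

$$
\log|b_1(x+\mathrm i)|\le B+\log3-\frac1{4\pi}\log\frac R{B+2}\le-5B .
$$

Apply (A.4) again, now from height one to the real line. The interval $[x-1,x+1]$ has Poisson mass $1/2$. Hence, for $|x|\le B$,

$$
\log|b_1(x)|\le B-5B/2+B/2=-B.
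$$

Reflection gives the same bound for $b_0$.

*Probit.* Put $Y=C_1B$, with $C_1\ge128$ a large constant. The function $\Phi$ is entire, and $|\Phi(u+\mathrm iv)|\le1+|v|e^{v^2/2}\le2e^{v^2}$. Thus $|G(u+\mathrm iv)|\le5e^{B|v|+v^2}$. The three-lines theorem on $0\le v\le2Y$ gives

$$
|G(u+\mathrm iY)|^2\le5\exp(-C_0B^2+2BY+4Y^2)\le1
$$

when $C_0$ is large relative to $C_1$. For $b=(b_1-b_0)/2$, we then have $|b\Phi|=|G-b_0|/2\le e^{BY}$ on the line $v=Y$.

Recall that $\Phi(z)\sim-\phi(z)/z$ as $|z|\to\infty$, uniformly on $|\arg(-z)|\le2\pi/3$ (Olver et al., 2010, §7.12). For large $C_1$, this gives $|\Phi(u+\mathrm iY)|\ge e^{Y^2/4}$ when $|u|\le Y/2$. So $\log|b|\le BY-Y^2/4$ on that segment. Seen from any real $x$ with $|x|\le Y/4$, the segment has Poisson mass at least $(2/\pi)\arctan(1/4)>1/8$. By (A.4),

$$
\log|b(x)|\le2BY-Y^2/32\le-B .\qquad∎
$$

### A.2 Proofs of the main theorems

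**Proof of Lemma 2.1.** Let $S=\mathbb E_Tff^\top=Eff^\top+o_P(1)$, and let $P_g$ be the orthogonal projection onto the columns of $\Lambda_g$. By Lemma A.1(c),

$$
\hat C_g:=\mathbb E_T[x_gx_{g+1}^\top]/N=\Lambda_gS\Lambda_{g+1}^\top/N+O_P(T^{-1/2}).
$$

The $d$th singular value of $\hat C_g$ is therefore bounded away from zero w.p.a.1. The singular value decomposition then gives

$$
\|(I-P_g)\hat U_g\|\le C\|(I-P_g)\hat C_g\|=O_P(T^{-1/2}).
$$

Consequently $R_g=\hat U_g^\top\Lambda_g/\sqrt N$ and its inverse are $O_P(1)$. Moreover,

$$
\dot f_g=R_g(f+v_g)+\hat U_g^\top(I-P_g)e_g/\sqrt N,
$$

and the last term is $O_P(\rho)$ in $|\cdot|_T$ by Lemma A.1(c). Lemma A.1(d) now gives $\mathbb E_T[\dot f_g\dot f_l^\top]=R_gSR_l^\top+O_P(\rho)$ for $g\ne l$. With $R=R_1$, it follows that

$$
\bar f_g=R(f+v_g)+\bar r_g,\qquad |\bar r_g|_T=O_P(\rho),\qquad \hat S=RSR^\top+O_P(\rho).\tag{A.5}
$$

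We turn to the rotation. Put $Q_T=\mathbb E_T[f\tilde f^\top]=O_P(1)$. By Lemma A.1(c) and Weyl's inequality for singular values, $V$ and $V^{-1}$ are $O_P(1)$. Also,

$$
\|\tilde\Lambda-\Lambda Q_T\|/\sqrt N\le(\|\mathbb E_Tee^\top\|/N)^{1/2}=O_P(\theta).\tag{A.6}
$$

Hence $V=\tilde\Lambda^\top\tilde\Lambda/N=Q_T^\top(\Lambda^\top\Lambda/N)Q_T+o_P(1)$. So $Q_T^{-1}$, $H$ and $H^{-1}$ are $O_P(1)$.

Call an $N\times d$ matrix $\Gamma$ *small* if $\|\Gamma\|/\sqrt N=O_P(T^{-1/2})$ and $\Lambda^\top\Gamma/N=O_P(\rho)$. By (A.1) and (A.6), a small matrix satisfies $\Gamma^\top\Gamma/N=O_P(\rho)$ and $\Gamma^\top\tilde\Lambda/N=O_P(\rho)$.

Since $\Lambda_g^\top e_g=\Lambda_g^\top\Lambda_gv_g$, Lemma A.1(c, d) shows that $\mathbb E_Tef^\top$ is small. So is the matrix with blocks $\mathbb E_T[e_g(f+v_{g+1})^\top]$. By (A.5),

$$
\hat\Lambda_g=\Lambda_gR^{-1}+\mathbb E_T[e_g(f+v_{g+1})^\top]R^\top\hat S^{-1}+O_P(\sqrt N\rho).
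$$

Thus $\hat\Lambda-\Lambda R^{-1}$ is small, and

$$
\hat H=(R^\top)^{-1}(\Lambda^\top\Lambda/N)\,S\,(\Lambda^\top\tilde\Lambda/N)V^{-2}+O_P(\rho).
$$

The eigenvector identity $\tilde f_t=V^{-1}\tilde\Lambda^\top x_t/N$ gives

$$
Q_T=(S\Lambda^\top+\mathbb E_Tfe^\top)\tilde\Lambda V^{-1}/N=S(\Lambda^\top\tilde\Lambda/N)V^{-1}+O_P(\rho).
$$

Therefore $\hat H=(R^\top)^{-1}H+O_P(\rho)$. Combining this with (A.5) proves the lemma. ∎

**Proof of Theorem 1.** Replacing $\hat f_g$ by $(H^\top)^{-1}\hat f_g$ multiplies the zeros of $\hat\Psi$ and $\check\Psi$ by $\tilde H^{-1}$. We work first in these coordinates, where Lemma 2.1 verifies the hypothesis of Lemma A.3.

By Assumption 1.2, there is a fixed $n$ such that the eigenvalues of $E[zz^\top1\{\|z\|\le n\}]$ are at least $1/(2M)$. Since $\phi$ and $\omega$ are positive and continuous, $\Sigma_\beta$ and $E[\phi(u)zz^\top]$ have uniformly bounded inverses.

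Lemmas A.1(a) and A.3(a) give $\hat\Psi(\beta)=O_P(T^{-1/2})$. By Lemma A.3(b), w.p.a.1 the map $b\mapsto b+\Sigma_\beta^{-1}\hat\Psi(b)$ is a contraction of the ball $\|b-\beta\|\le T^{-1/4}$ into itself. So $\hat\Psi$ has a zero in that ball.

Similarly, $\check\Psi(\beta)=O_P(\theta)$. The truncation argument of Lemma A.3(b) gives $\partial_b\check\Psi=-E[\phi(u)zz^\top]+o_P(1)$ on shrinking balls. Hence $\check\Psi$ has a zero within $\theta^{1/2}$ of $\beta$ w.p.a.1. This zero is unique, because $\partial_b\check\Psi$ is everywhere negative definite w.p.a.1.

Since $\tilde H$ and $\tilde H^{-1}$ are $O_P(1)$, the nearest-zero rule now implies that $b^*=\tilde H^{-1}\hat\beta$ satisfies $b^*-\beta=o_P(1)$. Integrating the derivative along the segment from $\beta$ to $b^*$, we obtain

$$
0=\hat\Psi(b^*)=\mathbb E_T\xi+o_P(T^{-1/2})-\{\Sigma_\beta+o_P(1)\}(b^*-\beta).
$$

This proves (2.1).

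For the last claim, $\xi_t$ is stationary and centered, $E\|\xi_t\|^q<\infty$, and $\sum_l\alpha(l)^{1-2/q}<\infty$. Under these conditions $T^{-1/2}\sum_t\xi_t\to_D\mathcal N(0,\Omega_\beta)$ (Ibragimov, 1962). Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2.** Take $d=1$, $\lambda_i=1$, no $w_t$, and groups whose sizes differ by at most one. Let $e^0_{it}$ be i.i.d. standard normal. All primitive variables below are independent. Since (1.2) fails, at least one of the following two cases holds along a subsequence.

*Case 1: $\gamma/N\ge\tau:=cT^{-1/2}$.* Let $\zeta\sim\mathcal N(0,\tau)$ and $x_i=f+\zeta+e_i^0$. The first model has factor $f$ and errors $\zeta+e_i^0$. The second has factor $f+\zeta$ and errors $e_i^0$.

In the first model, $\|Eee^\top\|=1+N\tau\le2$, and the canonical correlations between a group and its complement are at most $N\tau\le\gamma$. For Gaussian vectors, the maximal correlation equals the largest canonical correlation (Kolmogorov and Rozanov, 1960). So Assumption 1.5 holds.

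We now use two classical calculations (Carroll et al., 1984; Efron, 1975).

* For probit, take $f\sim\mathcal N(0,1)$ and $\beta=(1,1)^\top$. Given $f+\zeta$, the factor $f$ is normal with mean $(f+\zeta)/(1+\tau)$ and variance $\tau/(1+\tau)$. Thus $y$ follows a probit model in $f+\zeta$, with intercept $\{(1+\tau)/(1+2\tau)\}^{1/2}$.
* For logit, take $f\sim\frac12\mathcal N(0,1)+\frac12\mathcal N(1,1)$ and $\beta=(-1/2,1)^\top$. Then $P(y=1)=1/2$, and $f+\zeta$ is $\mathcal N(j,1+\tau)$ given $y=j$. Thus $y$ follows a logit model in $f+\zeta$, with coefficient $\beta/(1+\tau)$.

For either link, the two models give the same law to the data, and their intercepts differ by an amount of exact order $T^{-1/2}$.

*Case 2: $N\le C\kappa_T^2$.* Let $p$ be the probability density proportional to

$$
\int_{-1}^1\Big\{\frac{\sin((u-a)/8)}{u-a}\Big\}^8da .
$$

It is symmetric, extends to an entire function, and satisfies

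$$
c(1+|u|)^{-8}\le p(u)\le C(1+|u|)^{-8},\qquad |p(u+\mathrm iv)|\le Ce^{|v|}p(u).\tag{A.7}
$$

Put $B=c_1\kappa_T$, with $c_1>0$ small, and $\tau=T^{-1/2}e^{B/4}$. For $i$ in group $g$, let $e_i=3\zeta_g/B+e_i^0$, where $\zeta_g$ has density $p$. The groups are independent, the sixth moments are bounded, and $\|Eee^\top\|\le1+CN/B^2\le C$.

The data are obtained by adding independent noise to $(y,\mathsf X)$, where $\mathsf X=(f+3\zeta_g/B)_{g\le3}$. It therefore suffices to compare laws of $(y,\mathsf X)$. Fix $\beta_f=1$ and consider the following models:

* $P$ has intercept $0$ and factor density $p$;
* $P'$ has intercept $\tau$ and factor density $p$;
* $P_a$ has intercept $0$ and factor density $(1+a)p$, where $a\in\mathcal A=\{a:|a|\le1/2,\ \int ap=0\}$.

All satisfy Assumption 1 with $\delta=1$, $\nu=6$ and a common $M$. Expectations below are under $P$.

Let $R(j,u)=\Phi_j(u+\tau)/\Phi_j(u)-1$. For both links, $ER(y,f)=0$ and $ER(y,f)^2\le C\tau^2$. On $(y,\mathsf X)$, the likelihood ratios of $P'$ and $P_a$ with respect to $P$ are $1+E[R\mid y,\mathsf X]$ and $1+E[a(f)\mid y,\mathsf X]$. The latter is at least $1/2$, so

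$$
\chi^2(P'\,\|\,P_a)\le2\,\big\|E[R-a(f)\mid y,\mathsf X]\big\|_2^2 .\tag{A.8}
$$

Let $\mathsf d$ be the infimum of the norm on the right over $a\in\mathcal A$. We claim that

$$
\mathsf d\le C\tau e^{-B/2}.\tag{A.9}
$$

Suppose $\mathsf d>0$. The conditional expectations in (A.8) form a convex set of centered variables. Let $Z(y,\mathsf X)$ be the element of least norm in its closure, rescaled to have norm one. Then $EZ=0$, and $E[Z\{R-a(f)\}]\ge\mathsf d$ for every $a\in\mathcal A$.

The conditional density of $\mathsf X$ given $f=u$ is $\Pi(x\mid u)=\prod_g(B/3)\,p(B(x_g-u)/3)$. Define

$$
b_j(u)=\int Z(j,x)\Pi(x\mid u)\,dx,\qquad G=b_0\Phi_0+b_1\Phi_1,
$$

so that $G(f)=E[Z\mid f]$. Choosing $a=\{\operatorname{sgn}G-E\operatorname{sgn}G(f)\}/4$ gives

$$
\mathsf d+\frac14\int|G|\,p\le E[ZR]=\int(b_1-b_0)(u)\{\Phi(u+\tau)-\Phi(u)\}p(u)\,du\le C\tau,\tag{A.10}
$$

where the last step is the Cauchy–Schwarz inequality.

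We next bring the $b_j$ within the scope of Lemma A.4. By (A.7), for every real $u'$ with $|u'|\le1$,

$$
|\Pi(x\mid u+\mathrm iv)|\le Ce^{B|v|}\{B(1+|u|)\}^{24}\,\Pi(x\mid u').
$$

The density of $(y,\mathsf X)$ under $P$ is at least $c\int_{-1}^1\Pi(x\mid u')\,du'$, and $E|Z|\le1$. Hence $b_j$ is entire, with

$$
|b_j(u+\mathrm iv)|\le Ce^{B|v|}\{B(1+|u|)\}^{24}.
$$

For small $c$, the functions $\tilde b_j=cB^{-24}p^3b_j$ therefore satisfy $|\tilde b_j(u+\mathrm iv)|\le e^{(B+3)|v|}$.

By Cauchy's estimate, $\tilde G=\tilde b_0\Phi_0+\tilde b_1\Phi_1$ is Lipschitz on $\mathbb R$ with constant $CB$. By (A.10), $\int|\tilde G|\le C\tau$. It follows that, for large $T$,

$$
\sup_{\mathbb R}|\tilde G|\le C(B\tau)^{1/2}\le T^{-1/8}.
$$

For small $c_1$ and large $T$, this is below $\exp\{-C_0(B+3)^2\}$ for probit and below $\exp\{-e^{C_0(B+3)}\}$ for logit. Lemma A.4 gives $|\tilde b_1-\tilde b_0|\le2e^{-B}$ on $[-B,B]$. Elsewhere on $\mathbb R$, this difference is at most 2.

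Both links satisfy $|\Phi(u+\tau)-\Phi(u)|\le C\tau e^{-|u|}$. Returning to (A.10),

$$
\mathsf d\le C\tau B^{24}\int(1+|u|)^{24}\,|\tilde b_1-\tilde b_0|\,e^{-|u|}\,du\le C\tau B^{48}e^{-B},
$$

which proves (A.9).

By (A.8) and (A.9), some $a\in\mathcal A$ has $\chi^2(P'\,\|\,P_a)\le CT^{-1}e^{-B/2}$. The divergence between the $T$-fold products is $(1+\chi^2)^T-1\to0$, so their total variation distance tends to zero. Their intercepts differ by $\tau$, and $\sqrt T\tau=e^{B/4}\to\infty$.

*Consequences.* Consider the event that the estimated intercept lies below the midpoint of $\beta_0$ and $\beta_0'$. Suppose that (2.1) held in both models. By Lyapunov's central limit theorem, the probability of this event would have lower limit above $1/2$ in one model and upper limit below $1/2$ in the other. This contradicts the vanishing total variation distance. In Case 2, $\sqrt T$-consistency alone would send the two probabilities to one and zero, giving the same contradiction. ∎

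## References

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Beyhum, J., Dhaene, G., Pakel, C. and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

Carroll, R. J., Spiegelman, C. H., Lan, K. K. G., Bailey, K. T. and Abbott, R. D. (1984). On errors-in-variables for binary regression models. *Biometrika* 71.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Cheng, T., Cong, J., Liu, F. and Yang, X. (2025). Binary response forecasting under a factor-augmented framework. arXiv:2507.16462.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications* 13.

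Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. *Journal of the American Statistical Association* 70.

Evdokimov, K. S. and Zeleneev, A. (2026). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182.

Gonçalves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. *Journal of Econometrics* 218.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association* 96.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory of Probability and Its Applications* 7.

Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

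Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications* 5.

Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Li, T. (2002). Robust and consistent estimation of nonlinear errors-in-variables models. *Journal of Econometrics* 110.

Ludvigson, S. C. and Ng, S. (2011). A factor analysis of bond risk premia. In *Handbook of Empirical Economics and Finance*. Chapman and Hall.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika* 29.

Nakamura, T. (1990). Corrected score function for errors-in-variables models: methodology and application to generalized linear models. *Biometrika* 77.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

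Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods* 18.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97.
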